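# Private Community Recovery via Robust Cross-Entropy: The Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The threshold for exact community recovery in the stochastic block model is known precisely, but the additional cost of edge differential privacy has been known only up to constant factors. We determine this cost for the general model with any fixed number of communities. Above an explicit level $\varepsilon^*$, a polynomial-time, purely private mechanism recovers the communities with probability tending to one. Below it, every $(\varepsilon,1/n)$-private mechanism fails with probability tending to one. The level $\varepsilon^*$ is the largest conditional entropy that an adversary can create per edited edge, and the optimal mechanism is built from a decision rule whose cross-entropy loss is robust to such edits. The standard exponential mechanism does not reach this threshold.

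## I. Introduction

The stochastic block model is a standard test case for the limits of learning from networks. With average degree of order $\log n$, exact recovery of the communities has a sharp threshold. It was found for two symmetric communities in [1], [2], and for the general model in [3]. Since the edges of a network are often sensitive, it is natural to ask where this threshold lies under edge differential privacy [4].

This question was raised by [5], who give sufficient conditions based on stability, sampling, and randomized response. For two communities, [6] give an efficient approximately private algorithm, an inefficient purely private one, and a lower bound of the same order as the latter. Sufficient conditions for further block models appear in [7]. To our knowledge, no matching conditions were known, even for two symmetric communities.

We settle the question. Let $I_i(x)$ be the large-deviation rate for a vertex of community $i$ to have $x_m\log n$ neighbors in each community $m$, and let $K_i=\{x:I_i(x)\le1\}$. Theorem 1 shows that the critical privacy level is
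$$
\varepsilon^*:=\max_{i\ne j}\ \max_{x\in K_i,\ x'\in K_j}\frac{1-I_i(x)}{\|x-x'\|_1}. \tag{1}
$$
The threshold is the same for pure privacy and for $\delta\le 1/n$, and requiring polynomial time does not change it.

Both directions come from a game in which an adversary edits the graph and a decision rule is scored by cross-entropy. The value of such a game is a maximum conditional entropy [8], which is also the objective of the privacy-utility tradeoff problem [9]. We give asymptotically optimal strategies for both players, and Theorem 2 shows that the value is $\varepsilon^*$ per edit. The adversary's strategy gives the converse, through a coupling form of the packing argument [10], [11]. The decision rule gives the mechanism, through one step of rejection sampling.

Conversions from robustness to privacy go back to [12], and general ones are given by [13], [14]. These lose constant factors, which a sharp threshold cannot afford (see Appendix, Section IX). Our decision rule uses the familiar scheme of a rough clustering followed by local refinement [3], [15]. What is new is a bound on its loss that holds on every graph and has the optimal slope in the number of edits.

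**Notation:** Logarithms are natural, $\ell:=\log n$, and $u_+:=\max(u,0)$. On $\mathbb R^k$, both $\|\cdot\|$ and $\operatorname{dist}$ refer to the 1-norm. Graphs are identified with adjacency matrices. We write $\mathcal W$ for the symmetric matrices in $[0,1]^{n\times n}$ with zero diagonal, and set
$$
d(A,B):=\sum_{u<v}|A_{uv}-B_{uv}|,\qquad A(S,T):=\sum_{v\in S,\,u\in T}A_{uv}.
$$
Asymptotics are for $n\to\infty$, with the model parameters and $\varepsilon$ fixed.

## II. Private Community Recovery

Fix $k\ge2$, a probability vector $p$ on $[k]$, and a symmetric $k\times k$ matrix $Q$. Both are known and have positive entries. Let $\bar Q:=\max_{i,j}Q_{ij}$. The labels $\sigma_1,\dots,\sigma_n$ are drawn independently from $p$. Given the labels, each edge $uv$ of $G$ is present independently with probability $Q_{\sigma_u\sigma_v}\ell/n$. The target is the unlabeled partition $\Pi=\Pi(\sigma)$ of the vertices into communities.

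A mechanism $M$ maps each graph on $[n]$ to a distribution over partitions and a failure symbol $\bot$. It is *$(\varepsilon,\delta)$-private* if
$$
M(\mathcal O|Z)\le e^\varepsilon M(\mathcal O|Z')+\delta
$$
for all output sets $\mathcal O$ and all graphs with $d(Z,Z')=1$. It is *$\varepsilon$-private* if this holds with $\delta=0$. Its success probability is $\mathbb E[M(\Pi|G)]$. Replacing $\bot$ by a fixed partition harms neither privacy nor success.

Running time is counted in real arithmetic, treating exponentials, eigendecompositions, and projections onto fixed convex subsets of $\mathbb R^k$ as exact. Convex programs over $\mathcal W$ are solved only approximately, and the proofs account for this.

### A. Profiles and Clouds

The *profile* of a vertex $v$ is the vector
$$
N_v(A,\sigma):=\Big(\sum_{u:\sigma_u=m}A_{uv}\Big)_{m\in[k]} .
$$
With $\lambda_{im}:=p_mQ_{im}$, define for $x\in\mathbb R_+^k$
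$$
I_i(x):=\sum_m\Big(x_m\log\frac{x_m}{\lambda_{im}}-x_m+\lambda_{im}\Big).
$$
We call the compact convex set $K_i=\{I_i\le1\}$ the *cloud* of community $i$. When $I_i(x)<1$, this community has about $n^{1-I_i(x)}$ vertices with profile $x\ell$ (Lemma 3).

By [3], non-private exact recovery is possible if and only if
$$
\max_{t\in[0,1]}\sum_m\big(t\lambda_{im}+(1-t)\lambda_{jm}-\lambda_{im}^t\lambda_{jm}^{1-t}\big)\ge1\quad\text{for all }i\ne j .
$$
The sum equals $\min_x[tI_i(x)+(1-t)I_j(x)]$, so the left side equals $\min_x\max\{I_i(x),I_j(x)\}$. Thus, the model is strictly above the non-private threshold exactly when the clouds are pairwise disjoint. **We assume this throughout.** It follows that $0<\varepsilon^*<\infty$ and that the rows of $Q$ are distinct.

## III. The Robust Recovery Game

Consider an adversary that sees $(\sigma,G)$ and releases a graph $Z$ through a channel satisfying $\mathbb E[d(G,Z)]\le D$. A *decision rule* $q(\cdot|Z)$ is a distribution over partitions with at most $k$ blocks, and it suffers the loss $-\log q(\Pi|Z)$.

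For finite alphabets and any closed convex set of joint distributions, the minimax cross-entropy equals the maximum conditional entropy [8, Thm. 1]. Hence, the value of the game is
$$
h_n(D):=\min_q\max_{P_{Z|\sigma,G}}\mathbb E[-\log q(\Pi|Z)]=\max_{P_{Z|\sigma,G}}H(\Pi|Z). \tag{2}
$$

### A. From Robust Rules to Private Mechanisms

A rule whose loss grows by at most $\varepsilon$ per edit need not be private, since robustness bounds its probabilities only from below. However, a lower bound is all that rejection sampling requires. Let
$$
F(u):=\begin{cases}e^{-u}/2,&u\ge0,\\ 1-e^{u}/2,&u<0,\end{cases}
$$
be the tail of the Laplace distribution. Both $\log F$ and $\log(1-F)$ are 1-Lipschitz.

**Lemma 1.** *For each partition $y$, let $f_y$ be a function on graphs that is either $\varepsilon$-Lipschitz for $d$ or identically $+\infty$. Suppose that $\beta\in[0,1)$ and*
$$
q(y|Z)\ge(1-\beta)e^{-f_y(Z)_+}\quad\text{for all }y,Z.
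$$
*Draw $y\sim q(\cdot|Z)$, release it with probability $(1-\beta)F(f_y(Z))/q(y|Z)$, and otherwise release $\bot$. This mechanism is $\varepsilon$-private, and $M(y|Z)=(1-\beta)F(f_y(Z))$.*

*Proof.* The release probability is at most one, because $F(u)\le e^{-u_+}$. The formula for $M(y|Z)$ follows, and with it the privacy inequality for each $y\ne\bot$.

To treat $\bot$, fix neighbors $Z,Z'$. We claim that for each $y$,
$$
M(y|Z)-M(y|Z')\le(e^\varepsilon-1)\big(q(y|Z)-M(y|Z)\big). \tag{3}
$$
If $f_y(Z)\ge0$, the left side is at most $(1-e^{-\varepsilon})M(y|Z)$, and (3) follows from $M(y|Z)\le q(y|Z)/2$. If $f_y(Z)<0$, the Lipschitz property of $\log(1-F)$ bounds the left side by $(e^\varepsilon-1)(1-\beta-M(y|Z))$, and (3) follows from $q(y|Z)\ge1-\beta$.

Summing (3) over $y$ gives $M(\bot|Z')-M(\bot|Z)\le(e^\varepsilon-1)M(\bot|Z)$. ∎

## IV. Main Results: The Privacy Threshold and the Value of the Game

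**Theorem 1.** *Let $\varepsilon^*$ be given by (1).*

1. *If $\varepsilon>\varepsilon^*$, there is a polynomial-time $\varepsilon$-private mechanism whose success probability tends to one.*
2. *If $\varepsilon<\varepsilon^*$ and $\delta\le1/n$, the success probability of every $(\varepsilon,\delta)$-private mechanism tends to zero.*

**Theorem 2.** *If $1\le D=o(\log n)$, then $h_n(D)=(\varepsilon^*+o(1))D$.*

Intuitively, the adversary picks a vertex of community $j$ with profile $x'\ell$ and spends $\|x-x'\|\ell$ edits to give it the profile $x\ell$. The vertex is then hidden among $n^{1-I_i(x)}$ members of community $i$, which creates entropy $(1-I_i(x))\ell$. The two communities play different roles in (1): the destination must hold a crowd, while the origin only has to supply one vertex.

### A. Strategies for the Two Players

Both theorems follow from the next two propositions.

**Proposition 1** (attack). *Let $i\ne j$ and $x,x'\in\mathbb R_+^k$, with $I_j(x')<1$. There is a channel that always satisfies $d(G,Z)\le\|x-x'\|\ell+k$, and an event $\mathcal G$ of probability $1-o(1)$, such that, uniformly over decision rules $q$,*
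$$
\mathbb E\big[q(\Pi|Z)\mathbf 1_{\mathcal G}\big]\le n^{I_i(x)-1+o(1)} .
$$

*Proof.* See Appendix, Section VII. ∎

**Proposition 2** (defense). *Let $\varepsilon_1>\varepsilon^*$. For all large $n$, there are a rule $q$, scores $s_y(Z)\in[0,\infty]$, and $\beta=o(1)$ with the following properties.*

- *(a) Each $s_y$ is either 1-Lipschitz for $d$ or identically $+\infty$.*
- *(b) For all $y$ and $Z$, we have $q(y|Z)\ge k^{-n}/n$ and*
$$
q(y|Z)\ge(1-\beta)\exp\big(-\varepsilon_1(s_y(Z)-\ell^{1/4})_+\big).
$$
- *(c) There is an event $\mathcal T$ of probability $1-O(n^{-2})$ with $\mathbb E[s_\Pi(G)\mathbf 1_{\mathcal T}]=o(1)$.*
- *(d) In polynomial time, $q$ can be sampled and evaluated, and $s_y(Z)$ can be computed deterministically to any fixed additive accuracy.*

*Proof.* See Appendix, Section VIII. ∎

*Proof of Theorem 1.* For part 1, choose $\varepsilon_1>\varepsilon^*$ and $\zeta>0$ with $\varepsilon_1(1+\zeta)\le\varepsilon$. Let $\tilde s_y\in[s_y,s_y+\zeta]$ be the computed score, and put $f_y:=\varepsilon_1(\tilde s_y-\ell^{1/4})$. By (a) and (b), Lemma 1 gives an $\varepsilon$-private mechanism, and by (d), it runs in polynomial time. For the finitely many excluded $n$, we always release $\bot$.

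By (c), $s_\Pi(G)\le1$ with probability $1-o(1)$. In that case,
$$
M(\Pi|G)\ge(1-\beta)F(\varepsilon-\varepsilon_1\ell^{1/4})\to1 .
$$

For part 2, take a maximizer of (1) and move $x'$ slightly toward $\lambda_j$. By convexity, this gives $I_j(x')<1$ while keeping $\varepsilon\|x-x'\|<1-I_i(x)$. Apply Proposition 1, and let $D_0:=\|x-x'\|\ell+k$. Iterating the privacy inequality along a shortest path from $G$ to $Z$ gives
$$
M(\Pi|G)\le e^{\varepsilon D_0}\big(M(\Pi|Z)+D_0\delta\big).
$$
Therefore,
$$
\mathbb E[M(\Pi|G)]\le\Pr[\mathcal G^c]+n^{\varepsilon\|x-x'\|+o(1)}\big(n^{I_i(x)-1}+n^{-1}\big)\to0. \qquad ∎
$$

*Proof of Theorem 2.* For the upper bound, use the rule of Proposition 2. By (a) and (b), its loss is at most $o(1)+\varepsilon_1(s_\Pi(G)+d(G,Z))$, and it is always $O(n)$. Use the first bound on $\mathcal T$ and the second off $\mathcal T$. This gives $h_n(D)\le\varepsilon_1D+o(1)$ for every $\varepsilon_1>\varepsilon^*$.

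For the lower bound, take $i\neq j$, $x\in K_i$, and $x'$ with $I_j(x')<1$. Apply Proposition 1 with $q$ equal to the posterior of $\Pi$ given $Z$. For each fixed $\xi>0$, Markov's inequality gives $q(\Pi|Z)\le n^{I_i(x)-1+\xi}$ with probability $1-o(1)$. Hence,
$$
H(\Pi|Z)\ge(1-I_i(x)-o(1))\ell .
$$
Now use an independent coin to run this attack with probability $D/(\|x-x'\|\ell+k)$, and otherwise leave $G$ unchanged. This respects the budget. Since conditioning on the coin cannot increase entropy,
$$
\frac{h_n(D)}{D}\ge\frac{1-I_i(x)}{\|x-x'\|}-o(1).
$$
The supremum of this ratio is $\varepsilon^*$. ∎

## V. Implications of the Main Results

### A. Two Symmetric Communities

Let $p=(1/2,1/2)$, $Q_{11}=Q_{22}=a$, and $Q_{12}=b$, where $\sqrt a-\sqrt b>\sqrt2$. Define
$$
\psi(t):=\frac a2(1-e^{-t})+\frac b2(1-e^t),\qquad y_0:=\max_{t>0}\frac{\psi(t)-1}{t}.
$$

**Corollary 1.** *The threshold $\varepsilon^*$ is the smallest positive solution of*
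$$
\psi(\varepsilon)+\varepsilon y_0=1, \tag{4}
$$
*and $\varepsilon^*<\frac12\log(a/b)$.*

*Proof.* Direct minimization gives $\psi(t)=\min_x[I_1(x)+t(x_1-x_2)]$. The minimizer is $x(t):=(ae^{-t}/2,\,be^t/2)$, and $x_1(t)-x_2(t)=\psi'(t)$.

The function $I_1(x(t))=\psi(t)-t\psi'(t)$ increases from zero on $t\ge0$, and it equals $(\sqrt a-\sqrt b)^2/2>1$ at $t=\frac12\log(a/b)$. Thus, it equals one at some $t_0<\frac12\log(a/b)$. The derivative of $(\psi(t)-1)/t$ is $(1-I_1(x(t)))/t^2$, so $y_0=(\psi(t_0)-1)/t_0=\psi'(t_0)>0$.

By the variational formula for $\psi(t_0)$, every $x\in K_1$ has $x_1-x_2\ge y_0$. By symmetry, every $x'\in K_2$ has $x'_2-x'_1\ge y_0$. For such points and $0<\varepsilon\le t_0$,
$$
I_1(x)+\varepsilon\|x-x'\|\ge I_1(x)+\varepsilon(x_1-x_2)+\varepsilon(x'_2-x'_1)\ge\psi(\varepsilon)+\varepsilon y_0 .
$$
Equality holds when $x=x(\varepsilon)$ and $x'$ is $x(t_0)$ with its coordinates exchanged, because $\varepsilon+t_0<\log(a/b)$. On $[0,t_0]$, the right side increases from $0$ to $1+2t_0y_0$. By (1), it equals one precisely at $\varepsilon^*$. ∎

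In particular, the level $\varepsilon=\frac12\log(a/b)$ suffices everywhere strictly above the non-private threshold.

### B. Suboptimality of the Exponential Mechanism

In the same model, consider the exponential mechanism [16] given by
$$
M(y|G)\propto\mu(y)\,e^{-\varepsilon\operatorname{cut}_G(y)},
$$
where $\mu$ is any permutation-invariant prior on two-block partitions. It is $\varepsilon$-private without the usual factor of two, since adding an edge multiplies every weight by $1$ or $e^{-\varepsilon}$. Let $\varepsilon_{\exp}$ be the smallest positive solution of $\psi(\varepsilon)=1$. The preceding proof shows that $\varepsilon^*<\varepsilon_{\exp}<t_0$.

**Corollary 2.** *For $\varepsilon<\varepsilon_{\exp}$, the success probability of this mechanism tends to zero.*

*Proof.* By Lemma 3, with probability $1-o(1)$, each community has $n^{1-I_1(x(\varepsilon))+o(1)}$ vertices whose internal degree exceeds their external degree by $\psi'(\varepsilon)\ell+O(1)$. Exchanging one such vertex from each side preserves $\mu$ and increases the cut by $2\psi'(\varepsilon)\ell+O(1)$. The resulting partitions are distinct. Their total weight is that of $\Pi$ multiplied by $n^{2(1-\psi(\varepsilon))+o(1)}\to\infty$. ∎

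For $a=16$ and $b=4$, we have $\varepsilon^*\approx0.143$ and $\varepsilon_{\exp}\approx0.198$. If $a,b\to\infty$ with fixed ratio, then $\varepsilon^*\sim1/(a-b)$ and $\varepsilon_{\exp}\sim2/(a-b)$.

The gain is the term $\varepsilon y_0$ in (4). The exponential mechanism penalizes a wrong label by the number of edits needed to bring the vertex to a tie. Our mechanism penalizes it by the number needed to bring the vertex all the way into the other cloud, and it mostly releases $\bot$ on the graphs in between.

Theorem 1 does not address the boundary cases $\varepsilon=\varepsilon^*$ and touching clouds, or the weak privacy regime $\delta\gg1/n$.

## VI. Estimates for Profiles

Call $\sigma$ *balanced* if $\big||\sigma^{-1}(m)|-p_mn\big|\le n^{2/3}$ for all $m$. By Hoeffding's inequality, this fails with probability at most $2ke^{-2n^{1/3}}$. The following estimates are of the kind used in [3].

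**Lemma 2.** *Let $Y_m\sim\operatorname{Bin}(n_m,Q_{im}\ell/n)$ be independent, with $n_m=p_mn+O(n^{2/3})$. Uniformly over integer vectors $z\in[0,\ell^2]^k$,*
$$
\Pr[Y=z]=n^{-I_i(z/\ell)+o(1)} .
$$
*Further, $\Pr[\|Y\|>\ell^2]\le e^{-\ell^2}$ for large $n$, and for each fixed affine function $\alpha$,*
$$
\mathbb E\big[e^{-\ell\alpha(Y/\ell)}\big]\le(1+o(1))\,n^{-\min_x[I_i(x)+\alpha(x)]} .
$$

*Proof.* For $z_m\le\ell^2$, the binomial probability is $(1+o(1))e^{-\lambda_{im}\ell}(\lambda_{im}\ell)^{z_m}/z_m!$. Stirling's formula then gives the first claim. The second is the Chernoff bound, since $\mathbb E\|Y\|=O(\ell)$. For the third, fix $\theta\in\mathbb R^k$ and combine
$$
\log\mathbb E e^{\langle\theta,Y\rangle}\le\ell\sum_m\lambda_{im}(e^{\theta_m}-1)+o(1)
$$
with the identity $\sum_m\lambda_{im}(e^{\theta_m}-1)=\max_x[\langle\theta,x\rangle-I_i(x)]$. ∎

**Lemma 3.** *Let $I_j(x')<1$ and $z':=\lfloor x'\ell\rfloor$, rounded coordinatewise. Put $V':=\{v:\sigma_v=j,\ N_v(G,\sigma)=z'\}$. Uniformly over balanced $\sigma$, we have $\mathbb E[|V'|\mid\sigma]=n^{1-I_j(x')+o(1)}$, and $|V'|$ is within a factor of two of this mean with conditional probability $1-o(1)$.*

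*Proof.* The mean is given by Lemma 2, and it tends to infinity. For distinct $u,v$ in community $j$, the events $u\in V'$ and $v\in V'$ are independent given $G_{uv}$. Their covariance is therefore $\theta(1-\theta)(w_1-w_0)^2$, where $\theta=Q_{jj}\ell/n$ and $w_c=\Pr[v\in V'\mid\sigma,G_{uv}=c]$.

By Lemma 2, $w_0,w_1\le n^{-I_j(x')+o(1)}$. Thus, the variance of $|V'|$ is at most its mean plus $n^{1-2I_j(x')+o(1)}$. This is negligible compared to the squared mean, so Chebyshev's inequality applies. ∎

## VII. Proof of Proposition 1

Let $z:=\lfloor x\ell\rfloor$, and take $z'$ and $V'$ from Lemma 3. Let $\mathcal G$ be the event that $\sigma$ is balanced and $|V'|$ is at least half its conditional mean. Outside $\mathcal G$, set $Z=G$.

On $\mathcal G$, choose $v\in V'$ uniformly and release the graph $Z^v$ obtained as follows. In each community $m$, delete the edges from $v$ to $(z'_m-z_m)_+$ uniformly chosen neighbors, and add edges from $v$ to $(z_m-z'_m)_+$ uniformly chosen non-neighbors. This makes $\|z-z'\|\le\|x-x'\|\ell+k$ edits.

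Fix $v$, and write $\sigma^{v\to j}$ for $\sigma$ with the label of $v$ set to $j$. Condition on all labels and edges not involving $v$, and suppose that $\sigma^{v\to j}$ is balanced. By Lemma 2, the events
$$
\{\sigma_v=j,\ N_v(G,\sigma)=z'\}\quad\text{and}\quad\{\sigma_v=i,\ N_v(G,\sigma)=z\}
$$
have conditional probabilities $n^{-I_j(x')+o(1)}$ and $n^{-I_i(x)+o(1)}$. Given the first event, the neighborhood of $v$ in $Z^v$ is uniform among the sets with profile $z$. Given the second, the same is true of its neighborhood in $G$. Hence,
$$
\begin{aligned}
&\mathbb E\big[\mathbf 1\{\sigma\text{ balanced},\ v\in V'\}\,q(\Pi|Z^v)\big]\\
&\quad\le n^{I_i(x)-I_j(x')+o(1)}\,\mathbb E\big[\mathbf 1\{\sigma^{v\to j}\text{ balanced},\ \sigma_v=i\}\,q(\Pi(\sigma^{v\to j})|G)\big].
\end{aligned}
$$

For fixed $\sigma$, the partitions appearing on the right are distinct for distinct $v$, since the block containing the nonempty set $\sigma^{-1}(j)$ is $\sigma^{-1}(j)\cup\{v\}$. The expectations on the right therefore sum to at most one over $v$.

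On $\mathcal G$, each $v\in V'$ is chosen with probability at most $n^{I_j(x')-1+o(1)}$. Multiplying the display by this bound and summing over $v$ proves the proposition. ∎

## VIII. Proof of Proposition 2

### A. The Scores

Fix $\varepsilon_0\in(\varepsilon^*,\varepsilon_1)$. For $i\ne j$, the function $I_i(x)+\varepsilon_0\operatorname{dist}(x,K_j)$ exceeds one on $K_i$ by (1), and it exceeds one elsewhere because $I_i>1$ there. Since it is continuous and coercive, its minimum exceeds one.

The sets $K_j^\gamma:=\{I_j\le1+\gamma\}$ converge to $K_j$ in Hausdorff distance as $\gamma\downarrow0$. We can thus fix $\gamma,g>0$ such that these sets are pairwise at distance at least $g$, and
$$
\min_x\big[I_i(x)+\varepsilon_0\operatorname{dist}(x,K_j^\gamma)\big]\ge1+\gamma\quad\text{for all }i\ne j .
$$
At the minimizer, the subdifferential sum rule provides a supporting affine function $\alpha_{ij}\le\operatorname{dist}(\cdot,K_j^\gamma)$ for which the same point minimizes $I_i+\varepsilon_0\alpha_{ij}$. Consequently,
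$$
\min_x\big[I_i(x)+\varepsilon_0\alpha_{ij}(x)\big]\ge1+\gamma. \tag{5}
$$
Let $\rho_j(z):=\operatorname{dist}(z,\ell K_j^\gamma)$. These functions are convex and 1-Lipschitz, and for $i\ne j$,
$$
\rho_j(z)\ge\ell\alpha_{ij}(z/\ell),\qquad \rho_i(z)+\rho_j(z)\ge g\ell . \tag{6}
$$

Let $L_\sigma$ be the matrix with entries $Q_{\sigma_u\sigma_v}\ell/n$, including the diagonal, so that its rank is at most $k$. We use the following result [17, Thm. 5.2]. If a random graph has independent edges of probability at most $d_{\max}/n$, where $d_{\max}\ge c_0\log n$, then for every $r>0$,
$$
\|G-\mathbb EG\|_{\rm op}\le C(r,c_0)\sqrt{d_{\max}}
$$
with probability at least $1-n^{-r}$. Define
$$
\mathcal A_\sigma:=\{A\in\mathcal W:\|A-L_\sigma\|_{\rm op}\le C_0\sqrt\ell\}.
$$
For a large enough constant $C_0$, the event $\mathcal T:=\{\sigma\text{ balanced},\ G\in\mathcal A_\sigma\}$ then has probability $1-O(n^{-2})$.

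For balanced $\sigma$, define a convex penalty and a score by
$$
\begin{aligned}
\Phi_\sigma(A)&:=\sum_v\rho_{\sigma_v}(N_v(A,\sigma))+n^{\gamma/2}\sum_v\sum_{j\ne\sigma_v}e^{-\varepsilon_0\ell\,\alpha_{\sigma_vj}(N_v(A,\sigma)/\ell)},\\
s_\sigma(Z)&:=\min_{A\in\mathcal A_\sigma}\big[d(Z,A)+\Phi_\sigma(A)\big].
\end{aligned}
$$
Let $s_y$ be the minimum of $s_\sigma$ over the balanced labelings that induce $y$, or $+\infty$ if there are none. Property (a) is immediate.

For (c), condition on a balanced $\sigma$. The term $\rho_{\sigma_v}(N_v(G,\sigma))$ vanishes unless $I_{\sigma_v}(N_v(G,\sigma)/\ell)>1+\gamma$. By Lemma 2, its expectation is at most
$$
O(\ell^2)(\ell^2+1)^k\,n^{-1-\gamma+o(1)}+O(n)e^{-\ell^2}=n^{-1-\gamma+o(1)} .
$$
By Lemma 2 and (5), each exponential term has expectation $O(n^{-1-\gamma})$. Thus, $\mathbb E[\Phi_\sigma(G)\mid\sigma]=O(n^{-\gamma/2})$. Since $s_\Pi(G)\le\Phi_\sigma(G)$ on $\mathcal T$, property (c) follows.

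### B. The Decision Rule

Let $\mathcal B$ consist of those $B\in\mathcal W$ with $\|B-L\|_{\rm op}\le C_0\sqrt\ell$ for some symmetric $L$ with entries in $[0,\bar Q\ell/n]$. This convex set contains every $\mathcal A_\sigma$. For all $B\in\mathcal B$ and all vertex sets $S,T$,
$$
B(S,T)\le C_0\sqrt{\ell|S||T|}+\bar Q\ell|S||T|/n . \tag{7}
$$

Given $Z$, the rule proceeds as follows, breaking ties deterministically.

1. **Clean.** Find $B\in\mathcal B$ with $d(Z,B)\le\min_{B'\in\mathcal B}d(Z,B')+1$. Let $U:=\{v:\sum_u|Z_{uv}-B_{uv}|>\sqrt\ell\}$.
2. **Initialize.** Let $\hat L$ be the rank-$k$ truncated singular value decomposition of $B$. Each ordered $k$-tuple of rows of $\hat L$ defines a labeling, which assigns every row to its nearest member of the tuple in Euclidean distance. Among these labelings, let $\tau^0$ minimize
$$
\|\hat L-L_\tau\|_F/\ell+\sum_m\big||\tau^{-1}(m)|/n-p_m\big|. \tag{8}
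$$
3. **Refine.** For $\lceil\log_2(2n)\rceil$ rounds, set $\tau_v^{r+1}:=\arg\min_j\rho_j(N_v(B,\tau^r))$ for all $v$. Call the result $\hat\tau$.
4. **Sample.** For $v\in U$, let $q_v$ be uniform on $[k]$. For $v\notin U$, let
$$
q_v(j)\propto\exp\big(-\varepsilon_0\rho_j(N_v(B,\hat\tau))\big).
$$
With probability $1-1/n$, draw the labels independently from the $q_v$. Otherwise, draw them uniformly. Output the induced partition.

Step 4 gives $q(y|Z)\ge k^{-n}/n$. A partition is induced by at most $k!$ labelings, so $q(y|Z)$ can be evaluated directly.

Step 1, in the variables $(B,L)$, and the definition of $s_\sigma$ are convex programs with semidefinite constraints. Their feasible sets are polynomially bounded and contain balls of inverse-polynomial radius, and their objectives are bounded by $e^{O(n)}$. The ellipsoid method therefore finds feasible points within any fixed additive error of the optimum in polynomial time. This proves (d).

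It remains to prove the second inequality in (b). Fix $Z$ and $y$ with $s_y(Z)<\infty$. Let $\sigma$ and $A\in\mathcal A_\sigma$ attain the score, and put $t:=s_y(Z)+1$. We will show that
$$
-\log q(y|Z)\le\begin{cases}o(1),&t\le\sqrt\ell,\\(\varepsilon_0+o(1))\,t,&t>\sqrt\ell.\end{cases} \tag{9}
$$
Here and below, all estimates are uniform in $Z$, $y$, $\sigma$, and $A$. This suffices, because $(\varepsilon_0+o(1))t\le\varepsilon_1(t-1-\ell^{1/4})$ when $t>\sqrt\ell$ and $n$ is large.

If $t\ge n(1+\log k)/\varepsilon_0$, then (9) follows from $q(y|Z)\ge k^{-n}/n$. We may therefore assume that $t=O(n)$. Write $N_v:=N_v(A,\sigma)$. The definition of the score and (6) give
$$
d(Z,A)+\sum_v\rho_{\sigma_v}(N_v)\le t,\qquad\sum_v\sum_{j\ne\sigma_v}e^{-\varepsilon_0\rho_j(N_v)}\le t\,n^{-\gamma/2}. \tag{10}
$$
Since $A\in\mathcal B$ and $d(Z,A)\le t-1$, we also have $d(Z,B)\le t$ and $d(A,B)\le2t$.

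### C. Accuracy of the Initialization

Call a permutation of $[k]$ a *symmetry* if it preserves both $p$ and $Q$.

**Lemma 4.** *For some symmetry $\pi$, the labelings $\tau^0$ and $\pi\circ\sigma$ differ at $o(n)$ vertices.*

*Proof.* Let $L$ witness that $B\in\mathcal B$, and put
$$
\Delta:=L-L_\sigma=(L-B)+(B-A)+(A-L_\sigma).
$$
For $w\in[-1,1]^n$, we have $|w^\top\Delta w|\le4t+2C_0n\sqrt\ell=O(n\sqrt\ell)$.

The entries of $\Delta$ are at most $\bar Q\ell/n$ in magnitude. Hence, a unit eigenvector $w$ with eigenvalue $\nu\ne0$ satisfies $\|w\|_\infty\le\bar Q\ell/(|\nu|\sqrt n)$. Combining the two bounds,
$$
|\nu|=|w^\top\Delta w|\le\|w\|_\infty^2\,O(n\sqrt\ell)=O(\ell^{5/2}/\nu^2).
$$
Thus, $\|\Delta\|_{\rm op}$ and $\|B-L_\sigma\|_{\rm op}$ are both $O(\ell^{5/6})$. The matrix $\hat L-L_\sigma$ has rank at most $2k$ and operator norm at most $2\|B-L_\sigma\|_{\rm op}$, so $\|\hat L-L_\sigma\|_F=o(\ell)$.

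The rows of $L_\sigma$ coincide within each community. Across communities, they are at Euclidean distance at least $c\ell/\sqrt n$ for a constant $c>0$, because $\sigma$ is balanced and the rows of $Q$ are distinct. All but $o(n)$ rows of $\hat L$ lie within $c\ell/(5\sqrt n)$ of the corresponding row of $L_\sigma$. A tuple with one such row from each community labels all such rows correctly. The minimum of (8) is therefore $o(1)$, which gives $\|L_{\tau^0}-L_\sigma\|_F=o(\ell)$.

Let $J_{ij}$ be the fraction of vertices with $\sigma_v=i$ and $\tau_v^0=j$. Both marginals of $J$ are within $o(1)$ of $p$, and
$$
\sum_{i,j,i',j'}J_{ij}J_{i'j'}(Q_{ii'}-Q_{jj'})^2=\|L_{\tau^0}-L_\sigma\|_F^2/\ell^2=o(1).
$$
By compactness, $J$ is within $o(1)$ of a distribution $J^*$ whose marginals equal $p$ and for which this sum vanishes.

Suppose that $J^*_{ij},J^*_{im}>0$. For each $j'$, there is an $i'$ with $J^*_{i'j'}>0$, and then $Q_{jj'}=Q_{ii'}=Q_{mj'}$. The rows of $Q$ are distinct, so $j=m$. Thus, $J^*$ is supported on the graph of a map $\pi$. Its marginals force $\pi$ to be a permutation preserving $p$, and the vanishing sum forces it to preserve $Q$. ∎

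Replacing $\sigma$ by $\pi\circ\sigma$ preserves $y$, $\mathcal A_\sigma$, and both sums in (10), since it only permutes the clouds and their coordinates. We may therefore assume that $\pi$ is the identity.

### D. Accuracy of the Refinement

For a labeling $\tau$ with error set $E:=\{v:\tau_v\ne\sigma_v\}$, define
$$
e_v(\tau):=\|N_v(B,\tau)-N_v\|+\rho_{\sigma_v}(N_v).
$$
By the Lipschitz property, for all $j$,
$$
\rho_{\sigma_v}(N_v(B,\tau))\le e_v(\tau),\qquad\rho_j(N_v(B,\tau))\ge\rho_j(N_v)-e_v(\tau). \tag{11}
$$
We also have $\|N_v(B,\tau)-N_v\|\le\sum_u|B_{uv}-A_{uv}|+2A(\{v\},E)$. Summing over any vertex set $S$, and using (7) and (10), gives
$$
\sum_{v\in S}e_v(\tau)\le5t+C_0\sqrt\ell\,(|S|+|E|)+2\bar Q\ell|S||E|/n . \tag{12}
$$

Let $E_r$ be the error set of $\tau^r$. If $v\in E_{r+1}$, then (6) and (11) give $e_v(\tau^r)\ge g\ell/2$. Apply (12) with $S=E_{r+1}$. Provided that $|E_r|\le gn/(16\bar Q)$ and $C_0\sqrt\ell\le g\ell/8$, rearranging yields
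$$
|E_{r+1}|\le\frac{20t}{g\ell}+\frac{|E_r|}2 .
$$
The condition on $|E_r|$ holds initially by Lemma 4, and it persists because $t/\ell=o(n)$. The error set $\hat E$ of $\hat\tau$ thus has size at most $40t/(g\ell)+1/2$. Since this size is an integer,
$$
|\hat E|\le\frac{80t}{g\ell}. \tag{13}
$$

### E. The Cross-Entropy Loss

Write $e_v:=e_v(\hat\tau)$, and let $S:=\{v:e_v>\gamma\ell/(8\varepsilon_0)\}$. By (12) and (13), and since $|\hat E|=o(n)$, we have $|S|=O(t/\ell)$. Also, $|U|\le2t/\sqrt\ell$. If $t\le\sqrt\ell$, then $S$ is empty for large $n$, and $U$ is empty because $d(Z,B)\le t$. We bound $\sum_v-\log q_v(\sigma_v)$ over three groups of vertices.

*Vertices outside $S\cup U$.* By (11) and $\log(1+u)\le u$,
$$
-\log q_v(\sigma_v)\le e^{2\varepsilon_0e_v}\sum_{j\ne\sigma_v}e^{-\varepsilon_0\rho_j(N_v)}\le n^{\gamma/4}\sum_{j\ne\sigma_v}e^{-\varepsilon_0\rho_j(N_v)} .
$$
By (10), these vertices contribute at most $t\,n^{-\gamma/4}$.

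*Vertices in $U$.* These contribute $|U|\log k=O(t/\sqrt\ell)$.

*Vertices in $S\setminus U$.* By (11), each contributes at most $\log k+\varepsilon_0e_v$. To obtain the sharp constant, we must avoid charging an edit to both of its endpoints. Let $T:=S\cup\hat E$. Since $|T|=O(t/\ell)=O(n/\ell)$, inequality (7) gives
$$
A(T,T)+B(T,T)=O(t/\sqrt\ell).
$$
The labelings $\hat\tau$ and $\sigma$ agree outside $T$. For $v\notin U$, it follows that
$$
\begin{aligned}
\|N_v(B,\hat\tau)-N_v\|&\le\sum_{u\notin T}|B_{uv}-A_{uv}|+A(\{v\},T)+B(\{v\},T)\\
&\le\sum_{u\notin T}|Z_{uv}-A_{uv}|+\sqrt\ell+A(\{v\},T)+B(\{v\},T).
\end{aligned}
$$
When we sum over $v\in S\setminus U$, each unordered pair occurs at most once in the first term, because $v\in T$ and $u\notin T$. Using (10),
$$
\sum_{v\in S\setminus U}e_v\le d(Z,A)+\sum_v\rho_{\sigma_v}(N_v)+O(t/\sqrt\ell)\le(1+o(1))\,t .
$$
This group therefore contributes at most $(\varepsilon_0+o(1))t$.

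Finally, $q(y|Z)\ge(1-1/n)\prod_vq_v(\sigma_v)$. When $t\le\sqrt\ell$, only the first group is present, and the loss is $o(1)$. When $t>\sqrt\ell$, the three contributions add to at most $(\varepsilon_0+o(1))t$. This proves (9), and hence the proposition. ∎

## IX. Differences versus Earlier Reductions from Robustness

The reductions of [13], [14] use the inverse sensitivity mechanism [18], which weights an output by an exponential of the number of edits needed to produce it. The extension theorem of [19] is built in a similar way. These weights must be normalized, which in general costs a factor of two in $\varepsilon$ and leaves a sampling problem over all outputs.

Lemma 1 uses weights of the same type but does not normalize them. The robust rule certifies that they sum to at most one, and it also serves as the proposal distribution. The remaining mass goes to $\bot$, and only one score is ever computed.

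The failure symbol and the noisy threshold are as in propose-test-release [12]. There, the proposal is deterministic and the guarantee has $\delta>0$. Here, the cross-entropy bound gives every wrong partition enough mass for pure privacy. The use of convex programs to obtain Lipschitz graph statistics appears in [20].
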